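# The Cost of Fixing the Response in Conditional Density Estimation over Affine-Invariant Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Gao, Zhu and Huang estimate a conditional density at a fixed response value by regressing a kernel of the response on the covariates, and report the rate of ordinary regression. We determine what a reduction to regression can achieve. Consider a known covariate distribution and a closed, bounded, symmetric convex class that contains a constant above one, is stable under affine changes of the response, and is uniformly Hölder continuous in the response. Up to a factor $\log^2 n$, the minimax squared $L_2$ risk at a fixed response is the *largest*, over dyadic bandwidths $b$, of the regression risks with $nb$ observations for the components of the class at scale $b$. For Hölder balls, fixing the response saves no dimension, so the reported rates cannot hold uniformly. We also treat norm-bounded ReLU networks, with a covariate density bounded above and below on $[0,1]^d$. For one hidden layer and $d\ge2$, the rate is exactly $n^{-(d+3)/(2d+4)}$. For two or more hidden layers, it lies between $n^{-2(d+3)/(5d+9)}$ and $n^{-2/5}$, although the whole conditional density can be estimated at rate $n^{-1/2}$.

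*Key words and phrases:* Conditional density estimation, Local entropy, Minimax lower bound, Neural networks, Nonparametric regression.

## 1. Introduction

Let $(X,Y)\in[0,1]^d\times\mathbb R$, and let $f_*(y\mid x)$ be the conditional density of $Y$ given $X=x$. We study the estimation of the *slice* $x\mapsto f_*(y_0\mid x)$ at a given response value $y_0$. A slice describes how the chance of an outcome near $y_0$ varies with the covariates.

Fan et al. (1996) observed that regressing $K_b(Y-y_0)$ on $X$, for a kernel $K_b$ of bandwidth $b$, approximates the slice. He et al. (in press) fit this regression with a deep network. For a $\beta$-Hölder density, their Corollary 2 reports the squared $L_2$ risk $n^{-2\beta/(2\beta+d)}\log^4n$. Their Corollary 3 replaces $d$ by the dimension of a manifold that carries $X$. On this account, a slice costs no more than a regression function.

The kernel response has variance of order $1/b$, however, so the effective sample size is $nb$. The natural correction is to minimize over $b$ the squared bias plus the regression risk at sample size $nb$. We show that this is not the minimax risk either. The right formula takes a maximum over $b$, and at each $b$ it keeps only the part of the class that varies at that scale. Our contributions are the following.

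1. We prove this formula, up to $\log^2n$, for every known design and every symmetric convex class that satisfies the boundedness, invariance and continuity conditions of Theorem 1. The main step is the lower bound. We show that the class always contains separable submodels $1+g(x)\psi\{(y-y_0)/b\}$ that are nearly least favourable, even if its members have no product structure.

2. We deduce that the slice rate over a Hölder ball is $n^{-2\beta/(2\beta+d_0+1)}$ for a regular design of dimension $d_0$. The rates reported by He et al. are therefore unattainable. They become attainable under sufficient mixed smoothness.

3. We obtain slice rates for norm-bounded ReLU networks, under designs comparable to the uniform distribution. For $d\ge2$, the exponent for one hidden layer is exactly $(d+3)/(2d+4)$, which exceeds $1/2$. For any greater depth it tends to $2/5$ as $d$ grows. At every depth, the exponent for the whole density is at least $1/2$.

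4. For one hidden layer and $d\ge 2$, we show that a single compactly supported step kernel loses a power of $n$, whatever bandwidth and regression method are used.

Section 2 fixes notation, and Section 3 describes the reduction to regression. Section 4 contains the general bounds and the Hölder case. Section 5 treats networks. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the Supplementary Material, which follows Section 7.

## 2. Preliminaries

### 2.1 Notation and Definitions

Let $\mathcal X=[0,1]^d$ and $y_0\in(0,1)$. We translate the response so that $y_0=0$. The interval $[0,1]$ then becomes an interval $I$ of length one that contains $[-r,r]$, where $r=\min(y_0,1-y_0)$ in the original coordinates.

We observe $n\ge2$ independent copies of $(X,Y)$. The law $P_X$ of $X$ is fixed, and estimators may depend on it. We write $\|\cdot\|$ for the $L_2(P_X)$ norm and $K_b(u)=K(u/b)/b$. The relations $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

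**Definition 1** (Model and risks)**.** Let $\mathcal F$ be a class of continuous functions on $\mathcal X\times\mathbb R$. The model $\mathcal P(\mathcal F)$ consists of the conditional densities that agree on $\mathcal X\times I$ with a member of $\mathcal F$. The slice risk and the whole-density risk are

$$
R_n(\mathcal F)=\inf_{\hat f}\sup_{f_*\in\mathcal P(\mathcal F)}\mathbb E\|\hat f-f_*(0\mid\cdot)\|^2,
$$

$$
R_n^{\rm all}(\mathcal F)=\inf_{\hat f}\sup_{f_*\in\mathcal P(\mathcal F)}\mathbb E\int_I\|\hat f(y\mid\cdot)-f_*(y\mid\cdot)\|^2\,dy .
$$

**Definition 2** (Critical radius)**.** Let $\mathcal G$ be a symmetric convex class of uniformly bounded functions on $\mathcal X$. Let $M(\varepsilon)$ be the largest number of points of $\{g\in\mathcal G:\|g\|\le\varepsilon\}$ whose pairwise distances exceed $\varepsilon/2$. For $m>0$, put

$$
\rho(\mathcal G,m)=\sup\{\varepsilon>0:\log M(\varepsilon)\ge m\varepsilon^2\},\qquad\sup\emptyset=0 .
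$$

By scaling, $M$ is nonincreasing. Let $\operatorname{rad}\mathcal G=\sup_{g\in\mathcal G}\|g\|$. Then $M(\varepsilon)\ge2$ for $\varepsilon<\operatorname{rad}\mathcal G$, and $M(\varepsilon)=1$ for $\varepsilon\ge4\operatorname{rad}\mathcal G$. Hence

$$
\min\{\operatorname{rad}\mathcal G,\ (\log2/m)^{1/2}\}\le\rho(\mathcal G,m)\le4\operatorname{rad}\mathcal G. \tag{2.1}
$$

### 2.2 Norm-Bounded ReLU Networks

Let $\sigma(z)=\max(z,0)$, and let

$$
\mathcal V_0=\{(x,y)\mapsto w^\top x+vy+s:\ |w|_2+|v|+|s|\le1\}.
$$

For $L\ge1$, let $\mathcal V_L$ be the closure, under locally uniform convergence, of the absolutely convex hull of $\{\sigma\circ f:f\in\mathcal V_{L-1}\}$. This is the unit ball of a path norm for networks with $L$ hidden layers and unrestricted width (Neyshabur et al., 2015; E and Wojtowytsch, 2020).

Each $\mathcal V_L$ contains the constant $1$. Its members are $1$-Lipschitz in $y$ and bounded by $\sqrt d$ on $\mathcal X\times I$. Since $f=\sigma(f)-\sigma(-f)$, we have $\mathcal V_{L-1}\subset2\mathcal V_L$.

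## 3. Method

### 3.1 One Regression for Each Bandwidth

Fix an even, smooth kernel $K$ supported in $(-r,r)$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i\le\ell$, where $\ell\ge1$. Define

$$
\Delta_0=K,\qquad\Delta_j=K_{2^{-j}}-K_{2^{1-j}}\quad(j\ge1).
$$

For $j\ge1$ we have $\Delta_j(u)=2^j\Delta(2^ju)$, where $\Delta=K-K_2$. The moments of $\Delta$ of orders $0,\dots,\ell$ vanish. Telescoping gives

$$
f_*(0\mid x)=\sum_{j\ge0}g_j(x),\qquad g_j(x)=\mathbb E\{\Delta_j(Y)\mid X=x\}. \tag{3.1}
$$

The $j$th term is a regression function in the class

$$
\mathcal G_j=\Big\{x\mapsto\int f(x,u)\Delta_j(u)\,du:\ f\in\mathcal F\Big\},
$$

and its response has variance $O(2^j)$. We estimate each $g_j$ separately and add the estimates. The difficulty of level $j$ is measured by

$$
\rho_j=\rho(\mathcal G_j,\,n2^{-j}).
$$

### 3.2 Assumptions on the Class

**Assumption 1.** The class $\mathcal F$ is convex and symmetric, and $|f|\le B$ on $\mathcal X\times I$ for all $f\in\mathcal F$.

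**Assumption 2.** The class $\mathcal F$ is closed under locally uniform convergence and contains a constant $a>1$. There are $A\ge1$ and an integer $\kappa\ge0$ such that, for all $f\in\mathcal F$ and $t,s\in\mathbb R$,

$$
(x,y)\mapsto f(x,ty+s)\quad\text{belongs to}\quad A(1+|t|+|s|)^\kappa\,\mathcal F .
$$

Under Assumption 2 we take $\ell\ge2\kappa+1$.

**Remark 1.** Assumption 2 says that changing the origin or the unit of the response inflates the norm at most polynomially. It asks nothing about the dependence on $x$. Isotropic, anisotropic and mixed Hölder balls of radius greater than one satisfy it. So does $\mathcal B\mathcal V_L$ for $\mathcal B>1$, with $A=\kappa=1$, because the change affects only the first layer.

## 4. Minimax Analysis

We first recall why the critical radius governs a single regression. We then embed each level in the model and combine the levels.

### 4.1 Regression at a Single Level

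In the next two lemmas, $\mathcal G$ is as in Definition 2.

**Lemma 1.** *Let $Q_g$, $g\in\mathcal G$, be distributions of the data with $\mathrm{KL}(Q_g,Q_0)\le m\|g\|^2/10$. Every estimator satisfies $\sup_{g}\mathbb E_g\|\hat g-g\|^2\ge\rho(\mathcal G,m)^2/64$.*

**Lemma 2.** *Let $0<b\le1$, and let the members of $\mathcal G$ be bounded by $C_0$. Suppose that we observe $n$ independent copies of $(X,W)$, where*

$$
\mathbb E(W\mid X)=g(X)\ \text{ for some } g\in\mathcal G,\qquad|W|\le C_0/b,\qquad\mathbb E(W^2\mid X)\le C_0/b .
$$

*There is an estimator with $\mathbb E\|\hat g-g\|^2\le C\rho(\mathcal G,nb)^2$, where $C$ depends only on $C_0$. It is zero when $nb(\operatorname{rad}\mathcal G)^2\le\log2$.*

These lemmas are versions of the theory of Le Cam (1973) and Birgé (1983), and are proved in S1. Applied to two-valued responses, they show that $\rho(\mathcal G,m)^2$ has the order of the minimax regression risk with $m$ observations.

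### 4.2 Separable Submodels

The levels in (3.1) are linked, since they all come from one $f\in\mathcal F$. An estimator might exploit this link, or use responses far from $0$ to learn about a fine level. The following lemma rules out any substantial gain of either kind.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\psi$ be real, smooth and compactly supported. There is a constant $A_\psi$, depending only on $\psi,K,A,\kappa$, such that*

$$
(x,y)\mapsto g(x)\,\psi(2^jy)\quad\text{belongs to}\quad A_\psi\mathcal F\qquad\text{for all } j\ge1,\ g\in\mathcal G_j .
$$

No closure under multiplication is assumed. The proof, in S2, writes the product as an average of the functions $f(x,ty+s)$. The averaging weights do not depend on $f$, and their total mass is the same at every level.

### 4.3 Overall Risk Bounds

**Theorem 1.** *Let $P_X$ be any distribution on $\mathcal X$.*

*(i) Under Assumption 1, $R_n(\mathcal F)\le C\big(\sum_{j\ge0}\rho_j\big)^2$.*

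*(ii) Under Assumptions 1 and 2, $R_n(\mathcal F)\ge c\,\sup_{j\ge0}\rho_j^2$.*

*(iii) Suppose in addition that $|f(x,y)-f(x,y')|\le B|y-y'|^\gamma$ on $\mathcal X\times I$ for some $\gamma\in(0,1]$ and all $f\in\mathcal F$. Then*

$$
c\,\sup_{j\ge0}\rho(\mathcal G_j,n2^{-j})^2\ \le\ R_n(\mathcal F)\ \le\ C\log^2(n)\,\sup_{j\ge0}\rho(\mathcal G_j,n2^{-j})^2 .
$$

*The positive constants depend only on $B,a,A,\kappa,\gamma,K$ and $r$.*

The proof is in S3. Parts (i) and (ii) match up to constants whenever the $\rho_j$ decay geometrically away from their maximum. Level $0$ is a regression with the full sample, which is the problem whose rate He et al. report. Under the conditions of (iii), its rate is attainable, up to logarithms, exactly when no finer level is harder.

**Remark 2.** Invariance under translations alone is not enough for (ii). Let $\mathcal F$ consist of the functions $a_0+\sum_{k\ge1}a_k\cos(2\pi2^ky+s_k)$ with $|a_0|\le2$ and $|a_k|\le2^{-k}$. Estimating the Fourier coefficients with $k\le\log_2n$ gives $R_n\lesssim n^{-1}\log^2n$.

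On the other hand, the numbers $\int\Delta(u)\cos(2\pi2^iu)\,du$, $i\in\mathbb Z$, sum to one, so one of them is nonzero. Thus $\operatorname{rad}\mathcal G_j\gtrsim2^{-j}$ for large $j$, and (2.1) gives $\sup_j\rho_j^2\gtrsim n^{-2/3}$.

### 4.4 Hölder Classes and Low-Dimensional Designs

**Assumption 3.** For some $d_0>0$, the $P_X$-measure of a ball of radius $h\le1$ centred in the support of $P_X$ is between two fixed positive multiples of $h^{d_0}$.

This holds with $d_0=d$ when $P_X$ has a density bounded above and away from zero. It holds with $d_0=d_{\mathcal M}$ when $P_X$ has such a density on a compact smooth submanifold of dimension $d_{\mathcal M}$.

**Corollary 1.** *Let Assumption 3 hold, and let $\beta>0$ and $\mathcal B>1$.*

*(i) If $\mathcal F$ is the $\beta$-Hölder ball of radius $\mathcal B$ on $\mathcal X\times I$, then $R_n(\mathcal F)\asymp n^{-2\beta/(2\beta+d_0+1)}$.*

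*(ii) If $\mathcal F$ is the ball of radius $\mathcal B$ of $\alpha$-Hölder maps $y\mapsto f(\cdot,y)$ from $I$ into the Hölder space $C^\beta(\mathcal X)$, and $\alpha>\beta/d_0$, then $R_n(\mathcal F)\asymp n^{-2\beta/(2\beta+d_0)}$.*

*Both lower bounds use only densities supported in $I$.*

**Remark 3.** By (i), no estimator satisfies the bounds in Corollaries 2 and 3 of He et al. uniformly over their Hölder ball. We have not seen their supplementary proofs. The stochastic term in their Theorem 1 is a log covering number divided by $n$, whereas Lemma 2 has $nb$ in that place.

This correction alone is elementary. A slice bound that is uniform in $y_0$ can be integrated over $y_0$, so it cannot beat the rate for the whole density. The next section shows that the slice rate can be strictly worse than that rate.

## 5. Norm-Bounded Networks

Throughout this section, $P_X$ has a density on $\mathcal X$ that is bounded above and away from zero, and $d$, $L$ and $\mathcal B>1$ are fixed.

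**Theorem 2.**

*(i) For $d\ge2$,*

$$
R_n(\mathcal B\mathcal V_1)\asymp n^{-(d+3)/(2d+4)} .
$$

*(ii) For $d\ge1$ and $L\ge2$,*

$$
n^{-2(d+3)/(5d+9)}\lesssim R_n(\mathcal B\mathcal V_L)\lesssim n^{-2/5}.
$$

*(iii) For $d\ge1$, $R_n^{\rm all}(\mathcal B\mathcal V_1)\lesssim n^{-(d+4)/(2d+5)}$, and $R_n^{\rm all}(\mathcal B\mathcal V_L)\lesssim n^{-1/2}$ for every $L$.*

*The lower bounds use only densities supported in $I$.*

The proof is in S5. For one hidden layer, the slice exponent is smaller than the regression exponent $(d+3)/(2d+3)$ of Parhi and Nowak (2023). It is also smaller than the whole-density exponent in (iii), but it stays above $1/2$.

A second hidden layer changes this. For $d\ge4$, the lower bound in (ii) is polynomially larger than $n^{-1/2}$. The two exponents in (ii) differ by $12/(25d+45)$, so they agree in the limit of large $d$.

The classes $\mathcal G_j$ explain the difference. With one hidden layer, a unit that varies at scale $2^{-j}$ in $y$ contributes only on a thin slab in $x$, and the fine levels are simple. With two, a rich function of $x$ can shift the position of a narrow feature in $y$, and the fine levels remain rich.

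A single kernel response cannot take advantage of the simple fine levels.

**Theorem 3.** *Let $K^\circ$ be a bounded kernel supported in $[-1,1]$, with integral one and of any order. Let $b>0$ be deterministic, and put $f_b(x)=\mathbb E\{K^\circ_b(Y)\mid X=x\}$. Every estimator based on $\{X_i,K_b^\circ(Y_i)\}_{i\le n}$ satisfies*

$$
\sup_{f_*\in\mathcal P(\mathcal B\mathcal V_1)}\Big\{\|f_b-f_*(0\mid\cdot)\|^2+\mathbb E\|\hat f-f_b\|^2\Big\}\ge c\,n^{-2(d+3)/(5d+9)},
$$

*where $c>0$ does not depend on $n$ or $b$. If $K^\circ$ is a step function, such as the uniform kernel, the same lower bound holds for $\sup_{f_*}\mathbb E\|\hat f-f_*(0\mid\cdot)\|^2$.*

The proof is in S6. The first statement limits every analysis that adds smoothing bias to regression error. The second limits the risk itself. For $d\ge2$, both bounds exceed the rate in Theorem 2(i) by a power of $n$.

## 6. Related Work

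### 6.1 Conditional Densities and Regression

Minimax results for the whole conditional density include Efromovich (2007), Li et al. (2022) and Bilodeau et al. (2023). Bertin et al. (2016) fix the covariate and integrate the loss over the response, which is the opposite of our setting.

Reductions to regression are developed by Fan et al. (1996), Izbicki and Lee (2017) and Reisach et al. (2025), and for unconditional densities by Bos and Schmidt-Hieber (2024). Our estimator uses the idea of Izbicki and Lee of running one regression for each term of an expansion in the response. Theorem 1(ii) supplies a converse to such reductions. We know of no earlier converse for slices that covers a general family of classes.

### 6.2 Minimax Theory for Convex Classes

Entropy determines the risk of estimating a whole function (Le Cam, 1973; Birgé, 1983; Yang and Barron, 1999). Exact versions for convex classes are due to Neykov (2023) and Shrotriya and Neykov (2022). For a real linear functional, Donoho and Liu (1991) show that a hardest one-dimensional submodel determines the rate. A slice lies between these cases, and our separable submodels play the role of their one-dimensional ones.

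The identity behind Lemma 3 is a form of the reproducing formula of Calderón (1964). Its use in spaces invariant under a group is familiar from Feichtinger and Gröchenig (1989). Our contribution is to use it to embed statistical experiments.

### 6.3 Network Classes

Risk bounds for norm-bounded networks and related classes appear in Barron and Klusowski (2018), Parhi and Nowak (2023) and Ma and Yang (2026). They concern loss integrated over all inputs. We use the entropy bounds of Siegel and Xu (2024) and the Sobolev embedding of Mao et al. (2024).

Juditsky et al. (2009) showed that composite functions can be polynomially harder to estimate in the uniform norm than in $L_2$. Our construction for two hidden layers shares with their work the use of a narrow feature in the outer function.

## 7. Conclusion and Discussion

For the classes in Theorem 1(iii), estimating a slice is as hard as the hardest of a sequence of regressions, up to $\log^2n$. Fixing the response saves nothing over Hölder balls. It costs a power of $n$, relative to the whole density, for networks with one hidden layer when $d\ge2$ and for deeper networks when $d\ge4$.

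Three questions remain open. We do not know the smallest logarithmic factor in Theorem 1(iii). The general upper bound uses the covariate distribution, and we have not determined when this can be avoided. Finally, Theorem 2(ii) leaves a gap in each fixed dimension. Our estimators search finite nets, and we make no claim about their computational cost.

## Supplementary Material

### S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\log M(\varepsilon)\ge m\varepsilon^2$. Choose $M\ge2$ points as in Definition 2, with $M$ finite and $\log M\ge m\varepsilon^2$. Each satisfies $\mathrm{KL}(Q_g,Q_0)\le(\log M)/10$.

If $M\ge3$, Fano's inequality bounds the average error of any test from below by $1-1/10-\log2/\log3>1/4$. If $M=2$, Pinsker's inequality bounds the total variation distance between the two laws by $2\{(\log2)/20\}^{1/2}<1/2$. The average error again exceeds $1/4$.

An estimate within $\varepsilon/4$ of the true point identifies it. The risk is therefore at least $\varepsilon^2/64$. Take the supremum over $\varepsilon$. ∎

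*Proof of Lemma 2.* Put $m=nb$ and $\rho=\rho(\mathcal G,m)$. If $m(\operatorname{rad}\mathcal G)^2\le\log2$, the zero estimator has risk at most $\rho^2$ by (2.1). Otherwise put $\varepsilon=2\rho$. Then $m\varepsilon^2>1$ and $\log M(\varepsilon)<m\varepsilon^2$.

Let $g_1\in\mathcal G$ and $s\ge2\varepsilon$. The map $g'\mapsto(g'-g_1)/2$ sends the part of $\mathcal G$ within $s$ of $g_1$ into the part within $s/2$ of zero. The former set is therefore covered by $M(s/2)\le M(\varepsilon)$ balls of radius $s/2$ centred in $\mathcal G$. By iteration, the part of $\mathcal G$ within $2^k\varepsilon$ of $g$ is covered by $e^{km\varepsilon^2}$ balls of radius $\varepsilon$.

Let $\mathcal C$ be a maximal subset of $\mathcal G$ with pairwise distances greater than $2\varepsilon$. It is finite, and it has at most $e^{km\varepsilon^2}$ points within $2^k\varepsilon$ of $g$. Let $\hat g$ be the least squares estimator over $\mathcal C$, and choose $g^\circ\in\mathcal C$ with $\|g^\circ-g\|\le2\varepsilon$.

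Take $g'\in\mathcal C$ with $s=\|g'-g\|>4\varepsilon$, and put

$$
\xi=\{W-g'(X)\}^2-\{W-g^\circ(X)\}^2=\{g^\circ(X)-g'(X)\}\{2W-g'(X)-g^\circ(X)\}.
$$

Then $\mathbb E\xi\ge3s^2/4$, $|\xi|\le C/b$ and $\mathbb E\xi^2\le Cs^2/b$. Bernstein's inequality gives $\mathbb P(\hat g=g')\le e^{-cms^2}$. Hence, for $k\ge3$,

$$
\mathbb P\big(2^{k-1}\varepsilon<\|\hat g-g\|\le2^k\varepsilon\big)\le\exp\{m\varepsilon^2(k-c4^{k-1})\}.
$$

Since $m\varepsilon^2>1$, the right side is at most $e^{-2k}$ for all $k$ above a constant. Summing over $k$ gives $\mathbb E\|\hat g-g\|^2\le C\varepsilon^2$. ∎

### S2. Proof of Lemma 3

Write $\psi(y)=\int p(\xi)e^{i\xi y}d\xi$, where $p$ is a Schwartz function. Put $\widehat\Delta(\omega)=\int\Delta(u)e^{i\omega u}du$ and $\mu(\omega)=|\omega|\widehat\Delta(\omega)$. Define the real, continuous function

$$
q(t,s)=\frac1{2\pi}\int\mu(\omega)\,p(t\omega)\,e^{-i\omega s}\,d\omega .
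$$

*Step 1: decay of $q$.* The function $\widehat\Delta$ is Schwartz and vanishes to order $\ell+1$ at zero. Thus $\mu\in C^{\ell+1}$, and for $i\le\ell+1$,

$$
|\mu^{(i)}(\omega)|\le C\min\{|\omega|^{\ell+2-i},(1+|\omega|)^{-2}\}.
$$

Let $k\le\kappa+2$, so that $k\le\ell+1$. By the Leibniz rule, $\int|\partial_\omega^k\{\mu(\omega)p(t\omega)\}|\,d\omega$ is bounded for $|t|\le1$. For $|t|\ge1$ it is at most

$$
C\sum_{i\le k}|t|^{k-i}\int|\omega|^{\ell+2-i}|p^{(k-i)}(t\omega)|\,d\omega\le C|t|^{k-\ell-3}\le C|t|^{-\kappa-2}.
$$

Integration by parts now gives

$$
|q(t,s)|\le C(1+|t|)^{-\kappa-2}(1+|s|)^{-\kappa-2}. \tag{S.1}
$$

*Step 2: the identity.* Fix $y$. For $\omega\ne0$, Fourier inversion in $s$ and the substitution $\xi=t\omega$ give

$$
\iint q(t,s)e^{i\omega(ty+s)}\,ds\,dt=\widehat\Delta(\omega)\int|\omega|\,p(t\omega)e^{it\omega y}\,dt=\psi(y)\widehat\Delta(\omega).
$$

By continuity this also holds at $\omega=0$. Hence the image of the finite signed measure $q(t,s)\,ds\,dt$ under $(t,s)\mapsto ty+s$ is $\psi(y)\Delta(u)\,du$.

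Let $f\in\mathcal F$. Assumption 1, together with Assumption 2 at $t=0$, gives $|f(x,u)|\le AB(1+|u|)^\kappa$. By (S.1) we may integrate $u\mapsto f(x,2^{-j}u)$ against both measures. Replacing $y$ by $2^jy$, we obtain

$$
\iint q(t,s)\,f(x,ty+2^{-j}s)\,ds\,dt=\psi(2^jy)\int f(x,u)\Delta_j(u)\,du . \tag{S.2}
$$

*Step 3: membership.* The function $f(x,ty+2^{-j}s)$ belongs to $A(1+|t|+|s|)^\kappa\mathcal F$. The left side of (S.2) is a locally uniform limit of Riemann sums over growing rectangles. By convexity and symmetry, these sums can be taken in $A_\psi\mathcal F$, where

$$
A_\psi=1+A\iint|q(t,s)|(1+|t|+|s|)^\kappa\,ds\,dt .
$$

This constant is finite by (S.1). Since $\mathcal F$ is closed, the limit lies in $A_\psi\mathcal F$. ∎

### S3. Proof of Theorem 1

*(i)* Lemma 2 applies to $W=\Delta_j(Y)$ with $b=2^{-j}$, and $C_0$ depends only on $B$ and $K$. The resulting estimators $\hat g_j$ vanish for all large $j$. The series (3.1) converges uniformly, by continuity. Minkowski's inequality gives

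$$
\Big(\mathbb E\Big\|\sum_j\hat g_j-f_*(0\mid\cdot)\Big\|^2\Big)^{1/2}\le C\sum_j\rho_j .
$$

This argument uses only the values of $f\in\mathcal F$ on $\mathcal X\times I$.

*(ii)* From now on, fix an even, smooth $\psi$ supported in $(-r,r)$, with $\psi(0)=1$, $|\psi|\le1$ and $\int\psi=0$. For $0<b\le1$, consider

$$
f_g(y\mid x)=1+\eta\,g(x)\psi(y/b)\quad\text{on } I, \tag{S.3}
$$

extended by zero. This is a conditional density if $\eta\|g\|_\infty\le1$, and its slice is $1+\eta g$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives, for the laws of the sample,

$$
\mathrm{KL}(Q_g,Q_0)\le\eta^2nb\,\|g\|^2 . \tag{S.4}
$$

For $j\ge1$, take $b=2^{-j}$ and $g\in\mathcal G_j$. These functions $g$ are bounded uniformly in $j$. By Lemma 3 and convexity, $f_g\in\mathcal P(\mathcal F)$ once $\eta$ is small enough that also $1/a+\eta A_\psi\le1$. Taking $\eta^2\le1/10$, Lemma 1 gives $R_n(\mathcal F)\ge\eta^2\rho_j^2/64$.

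For $j=0$, Assumption 2 at $t=0$ and a Riemann sum argument show that every $g\in\mathcal G_0$, viewed as a function of $(x,y)$, lies in $C\mathcal F$. Use

$$
f_g(y\mid x)=\tfrac12+\eta g(x)\ \text{ on } I,\qquad f_g(y\mid x)=\tfrac12-\eta g(x)\ \text{ on } (I+1)\setminus I. \tag{S.5}
$$

For small $\eta$, these densities belong to $\mathcal P(\mathcal F)$ and satisfy $\mathrm{KL}(Q_g,Q_0)\le4\eta^2n\|g\|^2$. Apply Lemma 1 again.

*(iii)* For $j\ge1$ we have $\int\Delta_j=0$, so $\rho_j\le4\operatorname{rad}\mathcal G_j\le C2^{-j\gamma}$. The levels $j>(2\gamma)^{-1}\log_2n$ therefore contribute at most $Cn^{-1/2}$ to $\sum_j\rho_j$. Since $\mathcal G_0$ contains the constant $1$, (2.1) gives $\rho_0\ge cn^{-1/2}$. Only $O(\log n)$ levels remain. ∎

### S4. Two Bounds on the Critical Radius, and Proof of Corollary 1

*An upper bound.* If $\log M(\varepsilon)\le C(\lambda/\varepsilon)^p$ for all $\varepsilon>0$, Definition 2 gives

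$$
\rho(\mathcal G,m)^2\lesssim(\lambda^p/m)^{2/(2+p)} . \tag{S.6}
$$

It suffices to have such a bound for the log covering numbers, since $M(\varepsilon)$ is at most the covering number at radius $\varepsilon/4$.

*A lower bound.* Let Assumption 3 hold and let $h\le1/2$. Take a maximal set $x_1,\dots,x_D$ in the support of $P_X$ with pairwise distances greater than $2h$. Then $D\asymp h^{-d_0}$. Fix a smooth $0\le\phi\le1$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Put

$$
\mathcal U(h,\tau)=\Big\{\tau\sum_{k=1}^D\theta_k\,\phi\{(x-x_k)/h\}:\ |\theta_k|\le1\Big\}.
$$

The bumps are orthogonal, and each has squared norm at least $c/D$. For any $\varepsilon^2\le c\tau^2$, we can thus scale them to have norm $\varepsilon/\sqrt D$ and use all sign patterns.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{D/8}$ patterns at mutual Hamming distance at least $D/8$. If $D<8$, two opposite patterns suffice. The corresponding functions have norm $\varepsilon$ and mutual distances at least $\varepsilon/\sqrt2$. Hence

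$$
\rho\{\mathcal U(h,\tau),m\}^2\gtrsim\min(\tau^2,\ h^{-d_0}/m). \tag{S.7}
$$

*Proof of Corollary 1.* Take $\ell\ge\beta$ in (i) and $\ell\ge\alpha$ in (ii). On the support of $P_X$, piecewise Taylor polynomials approximate a ball of $C^\beta(\mathcal X)$ to within $\varepsilon/8$ by a linear space of dimension $O(\varepsilon^{-d_0/\beta})$. A volume comparison in that space gives $\log M(\varepsilon)\lesssim\varepsilon^{-d_0/\beta}$. Thus (S.6) applies, with $p=d_0/\beta$, to a ball of radius $\lambda$.

In (i), each $\mathcal G_j$ lies in a fixed ball of $C^\beta(\mathcal X)$, and Taylor expansion in $y$ gives $\operatorname{rad}\mathcal G_j\lesssim2^{-j\beta}$. Therefore

$$
\rho_j^2\lesssim\min\{2^{-2j\beta},\ (2^j/n)^{2\beta/(2\beta+d_0)}\}.
$$

The two bounds are geometric in $j$ and cross at $2^j\asymp n^{1/(2\beta+d_0+1)}$. Theorem 1(i) gives the upper bound.

For the lower bound, use (S.3) with $b=h\asymp n^{-1/(2\beta+d_0+1)}$ and $g\in\mathcal U(h,h^\beta)$. The functions $g(x)\psi(y/h)$ have bounded $\beta$-Hölder norm, so $f_g$ is in the model for small $\eta$. Apply Lemma 1, (S.4) and (S.7).

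In (ii), $\mathcal G_j$ lies in a ball of $C^\beta(\mathcal X)$ of radius $C2^{-j\alpha}$. Hence $\rho_j^2\lesssim\{2^{j(1-\alpha p)}/n\}^{2/(2+p)}$, which decreases geometrically because $\alpha p>1$. For the lower bound, use (S.3) with $b=1$, $g\in\mathcal U(h,h^\beta)$ and $h\asymp n^{-1/(2\beta+d_0)}$. ∎

### S5. Proof of Theorem 2

We use three facts.

**(A) Entropy for one hidden layer** (Siegel and Xu, 2024). Let $\Omega$ be a ball in $\mathbb R^D$, $D\ge2$. Let $\sigma_0=1_{(0,\infty)}$ and $\sigma_1=\sigma$. For $k\in\{0,1\}$, let $\mathcal W_k$ be the closed absolutely convex hull in $L_2(\Omega)$ of the functions $\sigma_k(\theta^\top z+s)$. Here $|\theta|_2=1$, and $s$ ranges over a compact interval whose interior contains all values of $-\theta^\top z$ on $\overline\Omega$. The $\varepsilon$-covering number of $\mathcal W_k$ has logarithm $O(\varepsilon^{-2D/(D+2k+1)})$.

Choose $\Omega$ to contain $\mathcal X$ or $\mathcal X\times I$, as needed. Every half-space indicator lies in $\mathcal W_0$. Every ReLU unit with bounded weights and bias lies in $C\mathcal W_1$, since on $\Omega$ it is either affine or a multiple of one of the listed functions.

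**(B) Entropy at any depth.** For every probability measure $Q$ on $\mathcal X\times I$, the $\varepsilon$-covering number of $\mathcal V_L$ in $L_2(Q)$ has logarithm $O(\varepsilon^{-2})$.

To see this standard fact, take points $z_1,\dots,z_m$ in $\mathcal X\times I$ and independent standard normal variables $\xi_i$. Put $G_L=\mathbb E\sup_{f\in\mathcal V_L}\sum_i\xi_if(z_i)$. Then $G_0\le\{m(d+2)\}^{1/2}$, and Gaussian comparison gives $G_L\le2G_{L-1}$. By the law of large numbers, any finite $\varepsilon$-separated set in $L_2(Q)$ is $\varepsilon/2$-separated for some empirical measure. Sudakov's inequality (Ledoux and Talagrand, 1991, Section 3.3) then bounds its log cardinality by $C4^L(d+2)\varepsilon^{-2}$.

**(C) Sobolev embedding** (Mao et al., 2024). Let $u\in C_c^\infty(\mathbb R^D)$ be a function of $x$, with $D=d$, or of $(x,y)$, with $D=d+1$. On $\mathcal X\times I$ it agrees with a member of $C\|u\|_{H^{(D+3)/2}}\mathcal V_1$.

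We recall the argument. With $\hat u(\xi)=\int u(z)e^{-i\xi^\top z}dz$, Fourier inversion gives $u(z)=\int_{S^{D-1}}u_\theta(\theta^\top z)\,d\theta$, where

$$
u_\theta(s)=\tfrac12(2\pi)^{-D}\int_{\mathbb R}\hat u(\lambda\theta)|\lambda|^{D-1}e^{i\lambda s}\,d\lambda .
$$

Plancherel's theorem gives $\int\|u_\theta\|^2_{H^2(\mathbb R)}\,d\theta\lesssim\|u\|^2_{H^{(D+3)/2}}$. On a bounded interval $[-T,T]$,

$$
u_\theta(s)=u_\theta(-T)+u_\theta'(-T)\sigma(s+T)+\int_{-T}^Tu_\theta''(e)\sigma(s-e)\,de,
$$

and the coefficients have total mass $O(\|u_\theta\|_{H^2})$. Integrating over $\theta$ proves (C).

Now let $g\in\mathcal U(h,\tau)$, with $d_0=d$. Because the bumps have disjoint supports,

$$
\|g\|_{H^s(\mathbb R^d)}\lesssim\tau h^{-s},\qquad\|g(x)\psi(y/h)\|_{H^s(\mathbb R^{d+1})}\lesssim\tau h^{1/2-s}
$$

for integer $s\ge0$. By interpolation these bounds hold for all $s\ge0$. From now on put $\tau=h^{(d+3)/2}$. Then (C) shows that, on $\mathcal X\times I$,

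$$
g(x)\in C\mathcal V_1\quad\text{and}\quad g(x)\psi(y/h)\in C\mathcal V_1\qquad\text{for all } g\in\mathcal U(h,\tau). \tag{S.8}
$$

*Lower bound in (i).* Use (S.3) with $b=h$ and $g\in\mathcal U(h,\tau)$. By (S.8), these densities lie in $\mathcal P(\mathcal B\mathcal V_1)$ for small $\eta$. Lemma 1, (S.4) and (S.7) give

$$
R_n\gtrsim\min\{h^{d+3},\ h^{-d-1}/n\}.
$$

Take $h\asymp n^{-1/(2d+4)}$.

*Upper bound in (i).* Each $\mathcal G_j$ lies in $C\mathcal W_1$, because its members are signed averages of slices with bounded total weight. For $j\ge1$ there is a second inclusion. Put $\Psi(z)=\int\Delta(u)\sigma(z+u)\,du$. This function is smooth, and it has compact support because $\int\Delta=\int u\Delta(u)\,du=0$. Since $\Delta$ is even, for $0<|v|\le1$,

$$
\int\Delta_j(u)\,\sigma(z+vu)\,du=2^{-j}|v|\,\Psi(2^jz/|v|).
$$

The integral is zero when $v=0$. As a function of $z$, the right side has compact support and total variation at most $C2^{-j}$. It is therefore a signed mixture of step functions with total mass at most $C2^{-j}$. Substituting $z=w^\top x+s$ and taking closed absolutely convex hulls gives $\mathcal G_j\subset C2^{-j}\mathcal W_0$.

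Fact (A) and (S.6), applied to both inclusions, yield

$$
\rho_j^2\lesssim\min\Big\{(2^j/n)^{\frac{d+3}{2d+3}},\ \ 2^{-j\frac{d-1}{2d+1}}\,n^{-\frac{d+1}{2d+1}}\Big\}.
$$

For $d\ge2$, the first bound increases geometrically in $j$ and the second decreases geometrically. At $2^j=n^{1/(2d+4)}$ both equal $n^{-(d+3)/(2d+4)}$. Apply Theorem 1(i).

*Lower bound in (ii).* Take $h\le r/3$, so that $3\tau\le r$, and define

$$
\Lambda(s)=-\sigma(s+2\tau)+2\sigma(s+\tau)-2\sigma(s-\tau)+\sigma(s-2\tau).
$$

This function is odd, $1$-Lipschitz, bounded by $\tau$ and supported in $[-2\tau,2\tau]$. It equals $s$ on $[-\tau,\tau]$. For $g\in\mathcal U(h,\tau)$, put

$$
f_g(y\mid x)=1+\eta\,\Lambda\{y+g(x)\}\quad\text{on } I,
$$

extended by zero. Since $|g|\le\tau$, this is a conditional density for $\eta\le1$, and its slice is $1+\eta g$.

By (S.8), $\Lambda\{y+g(x)\}$ agrees on $\mathcal X\times I$ with a member of $C\mathcal V_2\subset C2^{L-2}\mathcal V_L$. Thus $f_g\in\mathcal P(\mathcal B\mathcal V_L)$ for small $\eta$. Moreover, $f_0\ge1/2$ on $I$ and $|f_g-f_0|\le\eta|g|\,1\{|y|\le3\tau\}$. Hence

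$$
\mathrm{KL}(Q_g,Q_0)\le12\eta^2n\tau\|g\|^2 .
$$

Lemma 1 and (S.7) give $R_n\gtrsim\min\{\tau^2,\ h^{-d}/(n\tau)\}$. For $h\asymp n^{-2/(5d+9)}$, both terms have order $n^{-2(d+3)/(5d+9)}$.

*Upper bound in (ii).* Assumption 2 at $t=0$ shows that $\mathcal G_j\subset C\mathcal V_L$. The Lipschitz property gives $\operatorname{rad}\mathcal G_j\lesssim2^{-j}$. By (B), (S.6) and (2.1),

$$
\rho_j^2\lesssim\min\{4^{-j},\ (2^j/n)^{1/2}\}.
$$

The two bounds cross at $2^j=n^{1/5}$, and Theorem 1(i) gives $n^{-2/5}$.

*(iii)* In $L_2(P_X\otimes dy)$ on $\mathcal X\times I$, the log covering number is $O(\varepsilon^{-p})$. Here $p=2(d+1)/(d+4)$ for $L=1$ by (A), and $p=2$ for every $L$ by (B). Choose $\varepsilon^2\asymp n^{-2/(2+p)}$, with $n\varepsilon^2>1$, and an $\varepsilon$-net in the class with log cardinality at most $n\varepsilon^2$. Over this net, minimize the empirical mean of

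$$
\Gamma_u(X,Y)=\int_Iu(X,y)^2\,dy-2u(X,Y)1_I(Y).
$$

Its expectation is the squared distance from $u$ to $f_*$, minus a constant. The difference $\Gamma_u-\Gamma_{u'}$ is bounded, and its second moment is at most a constant times the squared distance between $u$ and $u'$. The Bernstein argument in S1, with $b=1$, gives risk $O(\varepsilon^2)$. ∎

### S6. Proof of Theorem 3

Put $b'=\min(b,r)$. Take $h\asymp n^{-2/(5d+9)}$ with $h\le r/3$, and let $\tau=h^{(d+3)/2}$. We must prove lower bounds of order $\tau^2$.

*Case 1: $b'\le\tau$.* Then $b=b'<r$. Use the densities (S.5) with $g\in\mathcal U(h,\tau)$. By (S.8), they lie in the model for small $\eta$.

The transformed response can be computed from an observation that reports $Y$ when $|Y|\le b$ and a dummy symbol otherwise. Including $X$, the $\chi^2$-divergence for one such observation is

$$
\Big(4b+\frac{4b^2}{1-b}\Big)\eta^2\|g\|^2\le8\tau\eta^2\|g\|^2 .
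$$

Lemma 1 and (S.7) bound the worst-case risk from below by $c\min\{\tau^2,\ h^{-d}/(n\tau)\}\asymp\tau^2$. The sum of squared bias and regression error is at least half the risk. Both statements follow.

*Case 2: $b'>\tau$.* For a small constant $\delta\in(0,1]$, consider

$$
f_\pm(y\mid x)=1\pm\eta\,b'\,\psi\{y/(\delta b')\}\quad\text{on } I,
$$

extended by zero. The function $u(y)=b'\psi\{y/(\delta b')\}$ equals $\int u''(s)\sigma(y-s)\,ds$, and $\int|u''|=\delta^{-1}\int|\psi''|$. Thus $f_\pm$ lie in the model once $\eta$ is small, depending on $\delta$ but not on $b$.

The two slices differ by $2\eta b'$. The two regression functions $f_b$ differ by at most $2\eta b'\delta\|K^\circ\|_\infty$, which is at most $\eta b'$ for small $\delta$. One of the two biases therefore has magnitude at least $\eta b'/2$. This proves the first statement.

If $K^\circ$ is a step function, choose $\delta$ so that it is also constant on $(-\delta,0)$ and on $(0,\delta)$. Since $\psi$ is even with integral zero, it integrates to zero on each half-line. The transformed sample then has the same law under $f_+$ and $f_-$. Every estimator has risk at least $\eta^2b'^2\ge\eta^2\tau^2$ under one of them. ∎

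## References

Barron, A. R. and J. M. Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090.

Bertin, K., C. Lacour, and V. Rivoirard (2016). Adaptive pointwise estimation of conditional density function. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 52*, 939–980.

Bilodeau, B., D. J. Foster, and D. M. Roy (2023). Minimax rates for conditional density estimation via empirical entropy. *The Annals of Statistics 51*, 762–790.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 65*, 181–237.

Bos, T. and J. Schmidt-Hieber (2024). A supervised deep learning method for nonparametric density estimation. *Electronic Journal of Statistics 18*, 5601–5658.

Calderón, A. P. (1964). Intermediate spaces and interpolation, the complex method. *Studia Mathematica 24*, 113–190.

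Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II and III. *The Annals of Statistics 19*, 633–701.

E, W. and S. Wojtowytsch (2020). On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Transactions on Applied Mathematics 1*, 387–440.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *The Annals of Statistics 35*, 2504–2535.

Fan, J., Q. Yao, and H. Tong (1996). Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. *Biometrika 83*, 189–206.

Feichtinger, H. G. and K. Gröchenig (1989). Banach spaces related to integrable group representations and their atomic decompositions, I. *Journal of Functional Analysis 86*, 307–340.

He, C., Y. Gao, L. Zhu, and J. Huang (in press). Conditional density estimation with deep neural networks. *Statistica Sinica*, doi:10.5705/ss.202025.0144.

Izbicki, R. and A. B. Lee (2017). Converting high-dimensional regression to high-dimensional conditional density estimation. *Electronic Journal of Statistics 11*, 2800–2831.

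Juditsky, A. B., O. V. Lepski, and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. *The Annals of Statistics 37*, 1360–1404.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *The Annals of Statistics 1*, 38–53.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Li, M., M. Neykov, and S. Balakrishnan (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electronic Journal of Statistics 16*, 3937–3972.

Ma, S. and Y. Yang (2026). Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020.

Mao, T., J. W. Siegel, and J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory 69*, 1244–1260.

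Neyshabur, B., R. Tomioka, and N. Srebro (2015). Norm-based capacity control in neural networks. In *Conference on Learning Theory*.

Parhi, R. and R. D. Nowak (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory 69*, 1125–1140.

Reisach, A. G., O. Collier, A. Luedtke, and A. Chambaz (2025). Transforming conditional density estimation into a single nonparametric regression task. arXiv:2511.18530.

Shrotriya, S. and M. Neykov (2022). Revisiting Le Cam's equation: Exact minimax rates over convex density classes. arXiv:2210.11436.

Siegel, J. W. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics 24*, 481–537.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *The Annals of Statistics 27*, 1564–1599.
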